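# Spatial Kernel Density Estimation through Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Biau's theorem on the optimal mean square rate of the kernel density estimator for a mixing random field indexed by $\mathbb R^N$. The variance of the volume on which the field takes values in a Borel set $A$ is at most proportional to the measure of $A$. Integrating this bound over the level sets of the kernel gives the theorem. The argument uses only the definition of the mixing coefficient, with no covariance inequality for mixing variables and no bandwidth-dependent splitting of the domain. We also prove the companion theorems on parametric rates and admissible sampling. The latter no longer requires the enumeration of pairs of grid points by distance, and it extends to every norm.

***Index Terms*** — Kernel density estimation, Random field, Occupation measure, Mixing, Sampling.

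***Mathematics Subject Classification***: 62G07.

## 1 Introduction

Many quantities measured in the earth sciences are defined at every point of a region, and their values at nearby points are dependent. One would like to know how this dependence affects the estimation of their marginal density. For fields on a lattice, the question was studied by Tran [12]. In continuous time, Castellana and Leadbetter [6] found that irregular paths allow a parametric rate, and Bosq [4], [5] developed the theory of minimax rates and of sampling (see also Blanke and Pumo [3]).

Biau [2] carried this theory over to fields indexed by $\mathbb R^N$. His main theorem states that, under polynomial mixing and without stationarity, the kernel estimator attains the rate of the *i.i.d.* case. Two further theorems give the parametric rate and the largest grid step that preserves it. Dabo-Niang and Yao [7] treated the corresponding regression problem.

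The proof of the main theorem in [2] follows the usual pattern. It starts from Billingsley's covariance inequality, divides the pairs of sites into three regions by means of a radius tuned to the bandwidth, and estimates each region separately. Lejeune [9] proceeds similarly for histograms, with Davydov's inequality. We work instead with the events $\{Z_{\mathbf x}\in A\}$, to which the definition of mixing applies directly. This yields one variance bound in which neither kernel nor bandwidth appears. Since the bound is linear in the measure of $A$, it passes to every kernel by integration.

The ingredients are classical. Reducing covariances to indicators goes back to Hoeffding [8] and underlies Rio's inequality [11]. Taking a geometric mean of two covariance bounds is familiar in weak dependence; see Bertin and Klutchnikoff [1, Lemma 1] for a kernel bound of this form. The bias is treated as in textbooks (Tsybakov [13]). What we add is the application of the first two ideas to the occupation measure, at exactly the mixing exponent of [2].

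For sampling, we keep from [4] and [2] the idea of comparing a finite sum of covariances with an infinite series. We make the comparison lag by lag, before grouping lags by length. Two displayed lines then replace Lemmas 5.1 and 6.2 of [2].

Section 2 fixes the setting. The three theorems are stated in Sections 3, 4 and 5, with the numbers they have in [2], and Section 6 contains the proofs. No result of [2] is used. We do not revisit its minimax lower bound or its two corollaries.

## 2 Notations and assumptions

**Spatial density estimation.** Let $(Z_{\mathbf x},\mathbf x\in\mathbb R^N)$ be a measurable random field with values in $\mathbb R^d$, each $Z_{\mathbf x}$ having the same density $f$. Both spaces carry arbitrary norms $\|\cdot\|$, and $\lambda$ is Lebesgue measure in any dimension. For $\mathbf T=(T_1,\dots,T_N)$, put
$$\mathcal I_{\mathbf T}=[0,T_1]\times\dots\times[0,T_N],\qquad \hat{\mathbf T}=T_1\cdots T_N .$$
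The limit $\mathbf T\to+\infty$ means $\min_iT_i\to+\infty$. As in [2], $a\sim b$ means that $a/b$ has a finite positive limit. The letter $C$ denotes a finite constant that may change from line to line.

Let $r=k+c$, with $k\ge1$ an integer and $0<c\le1$. The class $\mathcal C_r^d(l)$ consists of the $k$ times continuously differentiable functions on $\mathbb R^d$ whose partial derivatives of order $k$ are $c$-Hölder with constant $l$.

**The kernel estimator.** A kernel is a bounded integrable Borel function $K:\mathbb R^d\to\mathbb R$ with integral $1$. It belongs to $\mathcal H_{k,c}$, or has order $(k,c)$, if $\int\|u\|^r|K(u)|\,\mathrm du<+\infty$ and its moments of degrees $1,\dots,k$ vanish. With $K_h=h^{-d}K(\cdot/h)$, the estimator is
$$f_{\mathbf T}(z)=\frac1{\hat{\mathbf T}}\int_{\mathcal I_{\mathbf T}}K_{h_{\mathbf T}}(z-Z_{\mathbf x})\,\mathrm d\mathbf x .$$

**Mixing coefficients.** The coefficient $\alpha(u)$ is the supremum of
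$$\big|\mathbf P(Z_{\mathbf x}\in A,\,Z_{\mathbf y}\in A')-\mathbf P(Z_{\mathbf x}\in A)\,\mathbf P(Z_{\mathbf y}\in A')\big|$$
over Borel sets $A,A'$ and sites with $\|\mathbf x-\mathbf y\|=u$. When $(Z_{\mathbf x},Z_{\mathbf y})$ has a density, we write $g_{\mathbf x,\mathbf y}=f_{(Z_{\mathbf x},Z_{\mathbf y})}-f\otimes f$.

## 3 Optimal quadratic error

The two assumptions are those of [2].

- $A_1(\Gamma,p)$ – Here $2<p\le+\infty$, and $\Gamma\subset\mathbb R^N\times\mathbb R^N$ is a Borel set containing the diagonal. Off $\Gamma$ the function $g_{\mathbf x,\mathbf y}$ exists, and
$$M:=\sup_{(\mathbf x,\mathbf y)\notin\Gamma}\|g_{\mathbf x,\mathbf y}\|_p<+\infty,\qquad l_\Gamma:=\limsup_{\mathbf T\to+\infty}\frac{\lambda(\Gamma\cap\mathcal I_{\mathbf T}^2)}{\hat{\mathbf T}}<+\infty .$$
- $A_2(\gamma,\beta)$ – Off $\Gamma$, one has $\alpha(\|\mathbf x-\mathbf y\|)\le\gamma\|\mathbf x-\mathbf y\|^{-\beta}$, with $\gamma,\beta>0$.

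For $p=+\infty$, expressions in $p$ are read as their limits.

**Theorem 3.1 (OPTIMAL RATE)** *Suppose that $A_1(\Gamma,p)$ and $A_2(\gamma,\beta)$ hold with $\beta>2N(p-1)/(p-2)$. Let $f\in\mathcal C_r^d(l)$, $K\in\mathcal H_{k,c}$ and $h_{\mathbf T}\sim\hat{\mathbf T}^{-1/(2r+d)}$. Then*
$$\limsup_{\mathbf T\to+\infty}\ \sup_{z\in\mathbb R^d}\ \hat{\mathbf T}^{2r/(2r+d)}\,\mathbf E\big(f_{\mathbf T}(z)-f(z)\big)^2<+\infty .$$

In [2] it is also assumed that $f$ is bounded and that $\|u\|^dK(u)\to0$ at infinity. The first condition follows from the others, and the second is not needed.

**Remark 1.** The method also gives two refinements found in [2]. Under the hypotheses of the theorem,
$$\limsup_{\mathbf T\to+\infty}\ \sup_z\ \hat{\mathbf T}h_{\mathbf T}^d\operatorname{Var}f_{\mathbf T}(z)\le l_\Gamma\|f\|_\infty\|K\|_2^2 .\tag{3.1}$$
Moreover, the theorem remains true for $\beta=2N(p-1)/(p-2)$.

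## 4 Parametric rates

If $g_{\mathbf x,\mathbf y}$ is integrable up to the diagonal, the variance can be bounded independently of the bandwidth. The argument of [2] is already direct here. We include it for completeness and claim no simplification.

**Theorem 4.1 (PARAMETRIC RATE)** *Suppose that $g_{\mathbf x,\mathbf y}=g_{\|\mathbf x-\mathbf y\|}$ exists for $\mathbf x\ne\mathbf y$ and that $\int_0^{+\infty}u^{N-1}\|g_u\|_\infty\,\mathrm du<+\infty$. Then*
$$\limsup_{\mathbf T\to+\infty}\ \sup_{z\in\mathbb R^d}\ \hat{\mathbf T}\,\mathbf E\big(f_{\mathbf T}(z)-f(z)\big)^2<+\infty$$
*in each of the following cases.*

1. *$f\in\mathcal C_r^d(l)$, $K\in\mathcal H_{k,c}$ and $h_{\mathbf T}=\mathrm O(\hat{\mathbf T}^{-1/(2r)})$.*
2. *$f$ has bounded continuous second derivatives, $K\in\mathcal H_{1,1}$ and $h_{\mathbf T}=\mathrm O(\hat{\mathbf T}^{-1/4})$.*
3. *$f$ is $c$-Hölder with $0<c\le1$, $K\in\mathcal H_{1,1}$ and $h_{\mathbf T}=\mathrm O(e^{-\hat{\mathbf T}})$.*

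## 5 Sampling

Now let the field be observed only on $\{\delta_n,2\delta_n,\dots,n\delta_n\}^N$. As in [2], all sequences of steps considered satisfy $\delta_n\to0$ and $T_n:=n\delta_n\to+\infty$, and $\mathbb R^N$ carries the supremum norm. The estimator becomes
$$f_n^*(z)=\frac1{n^N}\sum_{\mathbf i\in\{1,\dots,n\}^N}K_{h_n}(z-Z_{\delta_n\mathbf i}).$$
A step $(\delta_n)$ is *admissible* if it gives a mean square error $\mathrm O(T_n^{-N})$ at every $z$, and if every step $(\delta_n')$ with the corresponding property is $\mathrm O(\delta_n)$. We make two assumptions.

(1) For $\mathbf x\neq\mathbf y$, $g_{\mathbf x,\mathbf y}=g_{\|\mathbf x-\mathbf y\|}$ exists and $\|g_u\|_\infty\le\pi(u)$. The function $(1+u^N)\pi(u)$ is integrable on $]0,+\infty[$, and $u^N\pi(u)$ is bounded and ultimately nonincreasing.

(2) For $m=0,\dots,N-1$, uniformly on $\mathbb R^{2d}$,
$$\delta\sum_{i\ge1}(i\delta)^m g_{i\delta}\longrightarrow\int_0^{+\infty}u^mg_u\,\mathrm du\qquad\text{as }\delta\to0 .$$

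Assumption (2) is that of [2]. Assumption (1) is implied by its counterpart there, which involves powers of $u$ up to $2N-1$ and a continuity condition on $g_u$.

**Theorem 5.1 (ADMISSIBLE SAMPLING)** *Suppose that (1) and (2) hold. Let $f\in\mathcal C_r^d(l)$, $K\in\mathcal H_{k,c}$ and $h_n\sim n^{-N/(2r+d)}$. If*
$$\delta_n=\mathrm O\big(T_n^{-d/(2r)}\big),\quad\text{or equivalently}\quad\delta_n=\mathrm O\big(n^{-d/(2r+d)}\big),\tag{5.1}$$
*then, uniformly in $z\in\mathbb R^d$,*
$$\mathbf E\big(f_n^*(z)-f(z)\big)^2=\mathrm O(T_n^{-N}).\tag{5.2}$$
*Conversely, if (5.2) holds at one point $z$ with $f(z)>0$, then (5.1) holds. In particular, the step $\delta_n=T_n^{-d/(2r)}$ is admissible.*

**Remark 2.** If optimality is understood at a single point, the condition $f(z)>0$, which is not stated in [2], cannot be dropped. When $K$ has compact support and $f$ vanishes near $z$, the error at $z$ is eventually zero for every step. Such densities are compatible with the assumptions. For $N=d=1$, take $Z_x=F^{-1}(U_x)$, where $F$ is the distribution function of $f$ and $U$ is stationary Brownian motion modulo $1$. Then $u\mapsto g_u$ is continuous in supremum norm and $\|g_u\|_\infty\le Cu^{-1/2}e^{-u}$, which gives (1) and (2).

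**Remark 3.** Theorem 5.1 holds for every norm on $\mathbb R^N$, in particular the Euclidean one. This matters because, for $N\ge3$, a continuous positive definite function depending only on the supremum norm is constant (Misiewicz [10]).

## 6 Proofs

Both estimators have mean $K_h*f$, where $h$ is the bandwidth. Let $f\in\mathcal C_r^d(l)$ and $K\in\mathcal H_{k,c}$. By Taylor's formula, $f(z-hu)$ differs by at most $Ch^r\|u\|^r$ from a polynomial in $u$ of degree at most $k$ with constant term $f(z)$. Integrating against $K$ gives
$$\|K_h*f-f\|_\infty\le Ch^r,\qquad h>0 .\tag{6.1}$$
The case $h=1$ shows that $\|f\|_\infty\le\|K\|_\infty+C<+\infty$.

**Proof of Theorem 3.1.** Set
$$\theta=\frac{p-2}{2(p-1)},\qquad w(\mathbf v)=\min\big(1,\gamma\|\mathbf v\|^{-\beta}\big).$$
Then $(2-2/p)(1-\theta)=1$. The hypothesis on $\beta$ reads $\beta\theta>N$, so $w^\theta$ is integrable on $\mathbb R^N$.

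*Sets.* For a Borel set $A\subset\mathbb R^d$ of finite measure, let
$$\mu(A)=\int_{\mathcal I_{\mathbf T}}\mathbf 1_A(Z_{\mathbf x})\,\mathrm d\mathbf x,\qquad \kappa(\mathbf x,\mathbf y)=\operatorname{Cov}\big(\mathbf 1_A(Z_{\mathbf x}),\mathbf 1_A(Z_{\mathbf y})\big).$$
On $\Gamma$ we use $\kappa\le\mathbf P(Z_{\mathbf x}\in A)\le\|f\|_\infty\lambda(A)$. Off $\Gamma$ we have $\kappa=\int_{A\times A}g_{\mathbf x,\mathbf y}$, so $|\kappa|\le M\lambda(A)^{2-2/p}$ by Hölder's inequality. There we also have $|\kappa|\le w(\mathbf x-\mathbf y)$, by $A_2$ and the definition of $\alpha$. Hence, off $\Gamma$,
$$|\kappa|=|\kappa|^{1-\theta}|\kappa|^{\theta}\le M^{1-\theta}\,\lambda(A)\,w(\mathbf x-\mathbf y)^\theta .\tag{6.2}$$
Since $\operatorname{Var}\mu(A)$ is the integral of $\kappa$ over $\mathcal I_{\mathbf T}^2$,
$$\operatorname{Var}\mu(A)\le\Big(\|f\|_\infty\,\lambda(\Gamma\cap\mathcal I_{\mathbf T}^2)+\hat{\mathbf T}M^{1-\theta}\!\int_{\mathbb R^N}w^\theta\Big)\lambda(A)\le C\,\hat{\mathbf T}\,\lambda(A).\tag{6.3}$$
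By $A_1$, the last inequality holds for all large $\mathbf T$, simultaneously for all $A$.

*Level sets.* Write $h=h_{\mathbf T}$, $\varphi=K_h(z-\cdot)$ and $b=h^{-d}\|K\|_\infty$. Put $A_t=\{\varphi>t\}$ for $t>0$ and $A_t=\{\varphi<t\}$ for $t<0$. Then $\varphi=\int_{-b}^b\operatorname{sgn}(t)\mathbf 1_{A_t}\,\mathrm dt$, and Fubini's theorem gives
$$f_{\mathbf T}(z)=\frac1{\hat{\mathbf T}}\int_{-b}^b\operatorname{sgn}(t)\,\mu(A_t)\,\mathrm dt,\qquad\int_{-b}^b\lambda(A_t)\,\mathrm dt=\|K\|_1 .$$
Center the first identity, apply the Cauchy–Schwarz inequality in $t$, and use (6.3):
$$\operatorname{Var}f_{\mathbf T}(z)\le\frac{2b}{\hat{\mathbf T}^2}\int_{-b}^b\operatorname{Var}\mu(A_t)\,\mathrm dt\le\frac{2C\|K\|_\infty\|K\|_1}{\hat{\mathbf T}h^d}.$$
By (6.1), the mean square error is at most $C\big((\hat{\mathbf T}h^d)^{-1}+h^{2r}\big)$ for every $z$. Both terms are of order $\hat{\mathbf T}^{-2r/(2r+d)}$. ■

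**Proof of Theorem 4.1.** For $\varphi=K_h(z-\cdot)$ and $\mathbf x\ne\mathbf y$,
$$\operatorname{Cov}\big(\varphi(Z_{\mathbf x}),\varphi(Z_{\mathbf y})\big)=\int_{\mathbb R^{2d}}(\varphi\otimes\varphi)\,g_{\|\mathbf x-\mathbf y\|}.\tag{6.4}$$
Consequently
$$\hat{\mathbf T}\operatorname{Var}f_{\mathbf T}(z)\le\|K\|_1^2\int_{\mathbb R^N}\|g_{\|\mathbf v\|}\|_\infty\,\mathrm d\mathbf v=C\int_0^{+\infty}u^{N-1}\|g_u\|_\infty\,\mathrm du .$$
In case 1 the squared bias is $\mathrm O(1/\hat{\mathbf T})$ by (6.1). Case 2 is case 1 with $k=c=1$. In case 3 the bias is at most $Ch_{\mathbf T}^c\int\|u\|^c|K(u)|\,\mathrm du=\mathrm O(e^{-c\hat{\mathbf T}})$. ■

**Proof of Theorem 5.1.** Write $\delta,h,T$ for $\delta_n,h_n,T_n$, and let $\varphi=K_h(z-\cdot)$. A lag $\mathbf j\in\mathbb Z^N$ is the difference of $n^N\tau(\mathbf j)$ ordered pairs of points of $\{1,\dots,n\}^N$, where
$$\tau(\mathbf j)=\prod_{\nu=1}^N\Big(1-\frac{|j_\nu|}n\Big)_+,\qquad 0\le1-\tau(\mathbf j)\le\frac{N\|\mathbf j\|}n .$$
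By (6.4), therefore,
$$T^N\operatorname{Var}f_n^*(z)=\delta^N\operatorname{Var}\varphi(Z_{\mathbf 0})+\int_{\mathbb R^{2d}}(\varphi\otimes\varphi)\,G_n,\qquad G_n=\delta^N\sum_{\mathbf j\ne\mathbf 0}\tau(\mathbf j)\,g_{\delta\|\mathbf j\|}.\tag{6.5}$$

We show that $\|G_n\|_\infty=\mathrm O(1)$ by comparing $G_n$ with the sum $H_n$ obtained on replacing $\tau$ by $1$. By (1), the function $\psi(u)=\sup_{v\ge u}v^N\pi(v)$ is nonincreasing and integrable, so $\delta\sum_{i\ge1}\psi(i\delta)\le\int_0^{+\infty}\psi$. This also makes the series below absolutely convergent. The number of lags of norm $i\ge1$ is a fixed polynomial,
$$s_i=(2i+1)^N-(2i-1)^N=\sum_{m=0}^{N-1}a_mi^m .$$
Thus
$$\|H_n-G_n\|_\infty\le\delta^N\sum_{i\ge1}s_i\,\frac{Ni}n\,\pi(i\delta)\le\frac CT\,\delta\sum_{i\ge1}\psi(i\delta)\le\frac CT,$$
$$H_n=\sum_{m=0}^{N-1}a_m\,\delta^{N-1-m}\Big[\delta\sum_{i\ge1}(i\delta)^mg_{i\delta}\Big].$$
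By (2), each bracket converges uniformly, and by (1) its limit is bounded. Hence $\|G_n\|_\infty=\mathrm O(1)$.

Put $\rho_n=\delta^N/h^d$. Since $\|\varphi\|_1=\|K\|_1$ and $|\mathbf E\varphi(Z_{\mathbf 0})|\le\|f\|_\infty\|K\|_1$, identity (6.5) becomes
$$T^N\operatorname{Var}f_n^*(z)=\rho_n\int_{\mathbb R^d}K^2(u)f(z-hu)\,\mathrm du+\mathrm O(1),\tag{6.6}$$
uniformly in $z$. The choice of $h$ gives
$$T^Nh^{2r}\sim\rho_n\sim\big(\delta\,n^{d/(2r+d)}\big)^N=\big(\delta\,T^{d/(2r)}\big)^{2rN/(2r+d)} .$$
So each form of (5.1) says that $\rho_n$ is bounded, and in that case (6.1) and (6.6) give (5.2).

Conversely, the integral in (6.6) tends to $f(z)\|K\|_2^2$ by dominated convergence. The variance is at most the mean square error, so (5.2) at a point with $f(z)>0$ forces $\rho_n$ to be bounded. ■

The three theorems are now proved. It remains to justify the supplementary Remarks 1 and 3.

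**Proof of Remark 1.** We use the notation of the proof of Theorem 3.1. Choose $\eta\in\,]N/\beta,\theta[$ and put $a=(1-\eta)(1-1/p)$, so that $1/2<a<1$. The argument for (6.2), with two sets and with $\eta$ in place of $\theta$, gives off $\Gamma$
$$\big|\operatorname{Cov}\big(\mathbf 1_{A_s}(Z_{\mathbf x}),\mathbf 1_{A_t}(Z_{\mathbf y})\big)\big|\le M^{1-\eta}\lambda(A_s)^a\lambda(A_t)^a\,w(\mathbf x-\mathbf y)^\eta .$$
By concavity, $\int_{-b}^b\lambda(A_t)^a\,\mathrm dt\le(2b)^{1-a}\|K\|_1^a$. Integrating in $s,t,\mathbf x,\mathbf y$, we find that the pairs off $\Gamma$ contribute $\mathrm O(h^{d(2a-1)})=\mathrm o(1)$ to $\hat{\mathbf T}h^d\operatorname{Var}f_{\mathbf T}(z)$. On $\Gamma$, the covariance of $\varphi(Z_{\mathbf x})$ and $\varphi(Z_{\mathbf y})$ is at most $\mathbf E\varphi^2(Z_{\mathbf 0})\le h^{-d}\|f\|_\infty\|K\|_2^2$. This proves (3.1).

If $\beta\theta=N$, then $\beta>N$, so $w$ is integrable. A dilation gives
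$$\int_{\mathbb R^N}\min\big(\varepsilon,\gamma\|\mathbf v\|^{-\beta}\big)\,\mathrm d\mathbf v=\varepsilon^{1-\theta}\int_{\mathbb R^N}w,\qquad\varepsilon\ge0 .$$
Taking $\varepsilon=M\lambda(A)^{2-2/p}$ yields (6.3) with $\int w$ in place of $\int w^\theta$. The rest of the proof is unchanged. ■

**Proof of Remark 3.** Only the bound $\|G_n\|_\infty=\mathrm O(1)$ used the supremum norm. For any norm, there is a constant $L$ such that $\|\mathbf x\|\le L\|\mathbf j\|$ on the unit cube centered at $\mathbf j\in\mathbb Z^N\setminus\{\mathbf 0\}$. Hence every nonincreasing $\chi\ge0$ satisfies
$$\delta^N\sum_{\mathbf j\ne\mathbf 0}\chi(\delta\|\mathbf j\|)\le\delta^N\int_{\mathbb R^N}\chi(\delta\|\mathbf x\|/L)\,\mathrm d\mathbf x=C\int_0^{+\infty}u^{N-1}\chi(u)\,\mathrm du .\tag{6.7}$$
Since $1-\tau(\mathbf j)\le C\delta\|\mathbf j\|/T$, the choice $\chi(u)=u^{1-N}\psi(u)$ shows that $H_n$ converges absolutely and that $\|H_n-G_n\|_\infty\le C/T$.

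Now group the lags by rays:
$$H_n=\delta^N\sum_{\mathbf v}S(\delta\|\mathbf v\|),\qquad S(t)=\sum_{i\ge1}g_{it},$$
where $\mathbf v$ runs over the integer vectors whose coordinates have greatest common divisor $1$. For small $t$, assumption (2) with $m=0$ gives $\|S(t)\|_\infty\le C/t$. For all $t>0$, we have $\|S(t)\|_\infty\le t^{-N}\sum_i\psi(it)\le Ct^{-N-1}$. Therefore
$$\|S(t)\|_\infty\le C\min(t^{-1},t^{-N-1}).$$
For $N\ge2$, inequality (6.7) applied to this majorant bounds $\|H_n\|_\infty$. For $N=1$ there are only the two terms $\mathbf v=\pm1$, and the bound $C/t$ suffices. ■
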